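\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tE}{\tilde{\mathcal{E}}}
\newcommand{\tG}{\tilde{\Gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Cost of Whittle's Approximation for\\ High-Dimensional Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when $n+r$ observations of a $p$-variate stationary Gaussian sequence
can be converted into Whittle's model of size $n$, in which the Fourier
coefficients are independent. The spectral density matrices are assumed to
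have eigenvalues bounded away from zero and infinity, and autocovariances with
$\sum_k|k|^{\alpha}|\gamma(k)|\le M$ in operator norm, where $\alpha\ge1$.
For all $n$, $r$ and $p$, Le Cam's deficiency is shown to lie between
$1-Ce^{-c\eps^2}$ and $C\eps$, where
$\eps=(p/n)^{1/2}\min(n,r+1)\,(r+1)^{-\min(\alpha,2)}$.
For $\alpha\ge2$ and large $p/n$, the number of additional observations needed
is therefore of exact order $\min\{(p/n)^{1/2},(np)^{1/4}\}$. For $\alpha\ge2$,
the two models can replace each other at a cost of $o(n)$ observations if and
only if $p=o(n^3)$. The upper bound is attained by a tapered Fourier transform
with random phases. The lower bound applies to every Markov kernel, so that
tapering needs, up to a constant factor, no more additional observations than
any other treatment of the data.
\end{abstract}

\noindent{\small\textit{Key words and phrases.} High-dimensional time series,
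spectral density matrix, Le Cam deficiency, Whittle likelihood, data taper,
periodogram, additional observations.}

\section{Introduction and main results}

Much of the spectral analysis of multiple time series rests on treating the
discrete Fourier transforms of the data as independent Gaussian vectors. Let
$y(t)$, $t\in\Z$, be a centered stationary Gaussian sequence in $\R^p$ with
autocovariances $\gamma(k)=\E\,y(t+k)y(t)'$ and spectral density matrix
\[
f(\omega)=\sum_{k\in\Z}\gamma(k)e^{-\mathrm{i}k\omega}
\]
(we omit the factor $1/2\pi$). The sample $y(1),\ldots,y(m)$ has the block
Toeplitz covariance matrix $\Gamma_m(f)=(\gamma(u-v))_{u,v=1}^m$. Given a set
$\Sigma$ of spectral densities, it defines the experiment
\[
\cE_m=\bigl(N_{mp}(0,\Gamma_m(f)),\ f\in\Sigma\bigr).
\]
In the model of Whittle (1953) with sample size $n$, denoted by $\tE_n$, one
observes independent centered Gaussian vectors
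\begin{equation}\label{whittle}
\zeta_j\ \text{ with }\ \E\,\zeta_j\zeta_j^{*}=f(\omega_j),\qquad
\omega_j=2\pi j/n,\quad 0\le j\le n/2 .
\end{equation}
They are real if $\omega_j\in\{0,\pi\}$, and circular complex otherwise.

For $p=1$ and Sobolev smoothness above $1/2$, Golubev, Nussbaum and Zhou (2010)
proved that the time series is asymptotically equivalent, in Le Cam's sense, to
a model of this type. The main step of their proof encloses $\cE_n$ between
independent-data experiments whose sample sizes differ from $n$ by about
$\log n$. Spectral methods are now also used when $p$ exceeds $n$; see Sun, Li,
Kuceyeski and Basu (2018) and Fiecas, Leng, Liu and Yu (2019). In that range
$f$ cannot be estimated consistently without structural assumptions, and the
localization on which the scalar proof depends is not available. We determine,
in every dimension, how long a series must be in order to contain $\tE_n$.

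A bias calculation suggests the answer. For smooth $f$, the periodogram has a
bias of order $1/n$ in each of $p$ directions at each of $n$ frequencies. The
squared errors add up to $p/n$, so the ordinary periodogram cannot serve when
$p\gg n$. Suppose that $r\le n$ further observations are available and are
spent on tapering the ends of the series. The bias drops to $1/(nr)$ and the
sum to $p/(nr^2)$. This points to a cost of $(p/n)^{1/2}$ observations, and to
a barrier at $p\asymp n^3$. The calculation leaves two questions. One is the
dependence between different frequencies. The other is whether some nonlinear
or randomized correction could remove the bias at a lower cost.

Write $|A|$ for the operator norm of a matrix. For $\alpha\ge1$ and $M>1$ the
parameter space is
\begin{equation}\label{class}
\Sigma=\Sigma^{p}_{\alpha,M}=\Bigl\{f:\ M^{-1}I\le f(\omega)\le MI
\text{ for all }\omega,\quad \sum_{k\in\Z}|k|^{\alpha}|\gamma(k)|\le M\Bigr\}.
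\end{equation}
Throughout, $n\ge1$, $p\ge1$ and $r\ge0$ are arbitrary integers, and
\begin{equation}\label{eps}
\begin{gathered}
m=n+r,\qquad s=r+1,\qquad \nu=\min(n,s),\qquad \beta=\min(\alpha,2),\\
\eps=(p/n)^{1/2}\,\nu\,s^{-\beta}.
\end{gathered}
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\alpha$
and $M$.

To describe the conversion, put
$g_i=(2/(r+2))^{1/2}\sin\bigl(\pi(i+1)/(r+2)\bigr)$ for $0\le i\le r$ and
$g_i=0$ otherwise. Define a taper and a tapered Fourier transform by
\begin{equation}\label{taper}
h_t=\Bigl(\sum_{u=1}^{n}g_{t-u}^2\Bigr)^{1/2},\qquad
d(\omega)=n^{-1/2}\sum_{t=1}^{m}h_t\,y(t)\,e^{-\mathrm{i}t\omega}.
\end{equation}
The taper vanishes outside $[1,m]$ and equals $1$ for $r<t\le n$. Let $z_j$,
$0\le j\le n/2$, be independent of each other and of the data, uniform on
$\{-1,1\}$ if $\omega_j\in\{0,\pi\}$ and uniform on the unit circle otherwise.
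The deficiency $\delta$ and the order $\precsim$ are defined at the end of this
section.

\begin{theorem}\label{thm-upper}
Let $\alpha\ge1$, $M>1$. For all $n,r,p$ and all $f\in\Sigma$, the total
variation distance between the laws of
\[
\bigl(z_j\,d(\omega_j)\bigr)_{0\le j\le n/2}\qquad\text{and}\qquad
(\zeta_j)_{0\le j\le n/2}
\]
is at most $C\eps$. In particular $\delta(\cE_{n+r},\tE_n)\le C\eps$, and the
joint law of the tapered periodogram matrices $d(\omega_j)d(\omega_j)^{*}$ is
within $C\eps$ of that of the independent matrices $\zeta_j\zeta_j^{*}$.
\end{theorem}

The principal result is the converse.

\begin{theorem}\label{thm-lower}
Let $\alpha\ge1$, $M>1$. For all $n,r,p$,
\[
\delta(\cE_{n+r},\tE_n)\ \ge\ 1-Ce^{-c\eps^2}.
\]
If $\alpha\ge2$, this remains true when $\Sigma$ is restricted to the first
order vector autoregressions that it contains.
\end{theorem}

Conversion in the opposite direction is simpler. It continues to benefit from
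smoothness beyond $\alpha=2$.

\begin{proposition}\label{prop-reverse}
Let $\alpha\ge1$, $M>1$. For all $n,r,p$,
\[
c\min\bigl\{1,(np)^{1/2}m^{-\alpha}\bigr\}\ \le\ \delta(\tE_{n+r},\cE_n)\ \le\
C(\nu p)^{1/2}s^{-\alpha}.
\]
\end{proposition}

\begin{corollary}\label{cor}
Let $\alpha>1$, $M>1$.

\textbf{(i)} For $0<\eta<1$ let $r^{*}$ be the smallest $r\ge0$ with
$\delta(\cE_{n+r},\tE_n)\le\eta$. Then, with constants depending only on
$\alpha,M,\eta$,
\[
1+r^{*}\ \asymp\ 1+\min\bigl\{(p/n)^{1/(2\beta-2)},\ (np)^{1/(2\beta)}\bigr\}.
\]

\textbf{(ii)} Let $n\to\infty$ and $p=p_n$. There is a sequence $r=o(n)$ with
$\tE_{n-r}\precsim\cE_n$ if and only if $p=o(n^{2\beta-1})$. There is one with
$\cE_n\precsim\tE_{n+r}$ if and only if $p=o(n^{2\alpha-1})$. In particular, for
$\alpha\ge2$ a bracketing
\begin{equation}\label{bracket}
\tE_{n-r}\precsim\cE_n\precsim\tE_{n+r},\qquad r=o(n),
\end{equation}
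exists if and only if $p=o(n^3)$.
\end{corollary}

Thus for $\alpha\ge2$ the cost is bounded while $p=O(n)$. It grows like
$(p/n)^{1/2}$ until $p\asymp n^3$, and like $(np)^{1/4}$ afterwards. Under
(\ref{bracket}), any minimax risk with loss in $[0,1]$, over any subset of
$\Sigma$, lies within $o(1)$ of the interval spanned by the corresponding risks
for independent data with sample sizes $n\pm r$.

The following comments place these results in the literature.

\textbf{1.} \textit{Approximation by independent Fourier coefficients.} For
fixed $p$, Wishart approximations to the averaged periodogram are classical
(Wahba (1968), Brillinger (1981)). Choudhuri, Ghosal and Roy (2004) proved
contiguity of the Whittle measure for $p=1$. For dimensions $p\asymp n^{a}$
with $a<1$, Loubaton and Rosuel (2021) and Deitmar (2024) compare the
eigenvalues of smoothed periodogram or coherence matrices with those of Wishart
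matrices. Theorem \ref{thm-upper} concerns all frequencies at once, in total
variation, and admits $p$ much larger than $n$.

\textbf{2.} \textit{Le Cam theory for covariance models.} The closest earlier
work is Golubev, Nussbaum and Zhou (2010). The bracketing scheme is theirs, as
is the map used in Section \ref{sec-upper}. Their lower bracket needs a pilot
estimator which, for matrices, would have to be consistent in the Euclidean
norm. Over (\ref{class}) that requires $p^2=o(n)$. Butucea, Meister and Rohde
(2024) obtain Gaussian mean models for a data vector of length $N$ whose
covariance matrix is close to a $K$-dimensional space, provided
$K^{10}\log N=o(N)$. Here one would have $N=np$ and $K\ge p(p+1)/2$. We use
neither a pilot estimator nor a Gaussian mean model. The information carried by
additional independent observations was studied by Le Cam (1974), Mammen (1986)
and Low and Zhou (2007).

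\textbf{3.} \textit{Tapers and random phases.} The ingredients of the map in
Theorem \ref{thm-upper} are known. For tapering as a remedy against leakage and
edge effects see Dahlhaus and K\"unsch (1987) and Dahlhaus (1988), and for the
sine weights $g_i$ see Riedel and Sidorenko (1995). Wrapping a tapered signal
around a circle is a form of the smooth periodization of Wickerhauser (1993).
Random phases are the device behind the surrogate data of Theiler et al.\
(1992). We analyse them by the truncated second moment method of testing theory
(Ingster and Suslina (2003)).

\textbf{4.} \textit{The lower bound.} We show that a successful kernel, whatever
its form, determines a sequence of weights that behaves like a taper. The
weights have to vary slowly, while a dimension count forces them to rise within
$2s$ steps of the edge. The proof translates the parameter under a prior, as in
the bound of Bobrovsky and Zakai (1976), but the translation is computed from
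the output of the kernel. It also writes the exact likelihood in terms of
predictions outside the sample; compare Subba Rao and Yang (2021).

\textbf{5.} \textit{Scope.} We do not determine the constants at the transition
$\eps\asymp1$. The two bounds of Proposition \ref{prop-reverse} agree in order
for $r\ge n$, and we do not claim that either is sharp for $r=o(n)$. Theorem
\ref{thm-lower} concerns the model (\ref{whittle}) with the exact values
$f(\omega_j)$. It uses dense coefficient matrices and makes no statement about
sparse subclasses. For $p=1$, condition (\ref{class}) is stronger than the
Sobolev condition of Golubev, Nussbaum and Zhou (2010).

\paragraph{Relations between experiments.}
We set $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. For $\cE=(P_f,f\in\Sigma)$ and
$\mathcal{F}=(Q_f,f\in\Sigma)$ the deficiency is
\[
\delta(\cE,\mathcal{F})=\inf_K\sup_{f\in\Sigma}\|KP_f-Q_f\|_{TV}\in[0,1],
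\]
with the infimum over Markov kernels. We write $\mathcal{F}_n\precsim\cE_n$ when
$\delta(\cE_n,\mathcal{F}_n)\to0$. For a matrix, $\|A\|$ is the Euclidean
(Frobenius) norm and $\|A\|_1$ the sum of the singular values. For a vector,
$|x|$ is its length. We shall use that the unit sphere of $\R^q$ has a
$\rho$-net of at most $(1+2/\rho)^q$ points.

\section{The periodic experiment and random phases}

For $j=0,\ldots,n-1$ let $\mathbf{u}_j=n^{-1/2}(e^{\mathrm{i}t\omega_j})_{t=1}^n$,
and define the block circulant matrix
\begin{equation}\label{circ}
\tG_n(f)=\sum_{j=0}^{n-1}\mathbf{u}_j\mathbf{u}_j^{*}\otimes f(\omega_j),
\qquad
\tG_n(f)_{u,v}=\sum_{k\equiv u-v\ (\mathrm{mod}\ n)}\gamma(k).
\end{equation}
The Fourier coefficients $(\mathbf{u}_j^{*}\otimes I)\tilde y$, $0\le j\le n/2$,
of a vector $\tilde y\sim N_{np}(0,\tG_n(f))$ have the law (\ref{whittle}), and
they determine $\tilde y$. We therefore identify $\tE_n$ with
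$(N_{np}(0,\tG_n(f)),f\in\Sigma)$. For $f\in\Sigma$ the eigenvalues of both
$\Gamma_m(f)$ and $\tG_n(f)$ lie in $[M^{-1},M]$.

Extend the random phases by $z_{n-j}=\bar z_j$ and set
\[
U=\sum_{j=0}^{n-1}z_j\,\mathbf{u}_j\mathbf{u}_j^{*}\otimes I_p .
\]
This matrix is real and orthogonal, commutes with $\tG_n(f)$, and multiplies the
$j$-th Fourier coefficient by $z_j$. Its law is the Haar measure of a compact
abelian group. Note that $\E z_j=0$ and $\E z_j\bar z_l=\mathbf{1}\{j=l\}$. The
next lemma says that $U$ hides an error in the covariance matrix which is
concentrated in time.

\begin{lemma}\label{lem-phase}
Let $f\in\Sigma$ and let $A$ be an $np\times np$ covariance matrix with
eigenvalues in $[M^{-1},M]$. Suppose that
\[
-R\le A-\tG_n(f)\le R,\qquad R=\mathrm{diag}(\rho_1,\ldots,\rho_n)\otimes I_p,
\qquad 0\le\rho_u\le M .
\]
If $x\sim N_{np}(0,A)$ is independent of $U$, then
\[
\bigl\|\mathcal{L}(Ux)-N_{np}(0,\tG_n(f))\bigr\|_{TV}\le
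C\,(p/n)^{1/2}\sum_{u=1}^n\rho_u .
\]
\end{lemma}

The proof is given in Section \ref{sec-app}. The lemma does not require
$\|A-\tG_n(f)\|$ to be small. Before the phases are randomized, the two laws may
be nearly singular.

\section{Upper informativity bracket}\label{sec-upper}

\begin{proof}[Proof of Proposition \ref{prop-reverse}]
Retain the first $n$ of the $m$ periodic observations. Their covariance matrix
is $\Gamma_n(f)+D$, where the block $D_{u,v}$ is the sum of $\gamma(k)$ over all
$k\equiv u-v\pmod m$ with $k\ne u-v$. Only lags $|k|\ge m-(n-1)=s$ occur, and
lag $k$ occurs in at most $\min(n,|k|)$ blocks. Hence
\[
\|D\|\le p^{1/2}\sum_{|k|\ge s}\min(n,|k|)^{1/2}|\gamma(k)|
\le M(\nu p)^{1/2}s^{-\alpha}.
\]
Both covariance matrices have eigenvalues in $[M^{-1},M]$, so the
Kullback--Leibler divergence of the two laws is at most $C\|D\|^2$. Pinsker's
inequality gives the upper bound.

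For the lower bound compare $f_0=I$ with $f_1(\omega)=(1+b-b\cos m\omega)I$,
where $b=cm^{-\alpha}$ and $c$ is so small that $f_1\in\Sigma$. Then
$\tG_m(f_1)=\tG_m(f_0)$, whereas $\Gamma_n(f_1)=(1+b)I$. It follows that
\[
\delta(\tE_m,\cE_n)\ge\tfrac12\bigl\|N_{np}(0,I)-N_{np}(0,(1+b)I)\bigr\|_{TV}.
\]
It remains to use the inequality
$\|N(0,I)-N(0,A)\|_{TV}\ge\frac1{100}\min(1,\|A-I\|)$ for positive definite $A$
(Devroye, Mehrabian and Reddad (2018), Theorem 1.1).
\end{proof}

\section{Lower informativity bracket}

In this section congruences are modulo $n$. The sine weights satisfy
\[
\sum_i g_i^2=1,\qquad
\sum_i(g_i-g_{i-1})^2=2-2\cos\frac{\pi}{r+2}\le\frac{\pi^2}{s^2}.
\]
As $t$ runs through a residue class, the index sets $\{t-n,\ldots,t-1\}$ in
(\ref{taper}) form a partition of $\Z$. Therefore
\begin{equation}\label{unity}
\sum_{t\equiv u}h_t^2=1\qquad\text{for every }u .
\end{equation}
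For $1\le u\le n$ and $k\in\Z$ put
\[
b_k(u)=1-\sum_{t\equiv u}h_th_{t-k}=\frac12\sum_{t\equiv u}(h_t-h_{t-k})^2 .
\]
The triangle inequality in $\R^n$ and the same partition give
$2b_k(u)\le\sum_i(g_i-g_{i-k})^2\le\pi^2k^2/s^2$. Since $h_t\ge0$, we obtain
\begin{equation}\label{bk}
0\le b_k(u)\le\bar b_k:=\min(1,5k^2/s^2).
\end{equation}
Moreover, if $k\ge1$ and $r+k<u\le n$, then $h_u=h_{u-k}=1$ and so $b_k(u)=0$.

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Define the folded series
\[
x(u)=\sum_{t\equiv u}h_t\,y(t),\qquad u=1,\ldots,n .
\]
Its Fourier coefficients are the $d(\omega_j)$, so those of $Ux$ are the
$z_jd(\omega_j)$. By (\ref{unity}) the folding matrix has orthonormal rows.
Hence the covariance matrix $A$ of $x$ has eigenvalues in $[M^{-1},M]$. Its
blocks are
\[
A_{u,v}=\sum_{k\equiv u-v}\gamma(k)\bigl(1-b_k(u)\bigr).
\]
Comparison with (\ref{circ}) gives $A-\tG_n(f)=-\sum_{k\ge1}(D_k+D_k')$, where
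$D_k$ has the block $b_k(u)\gamma(k)$ in position $(u,u-k)$ modulo $n$ and zeros
elsewhere. The symmetric matrix $D_k+D_k'$ has operator norm at most
$2\bar b_k|\gamma(k)|$. Its nonzero rows and columns belong to the set $T_k$ of
residues of $1-k,\ldots,r+k$, which has $\min(n,r+2k)$ elements. Thus Lemma
\ref{lem-phase} applies with
\[
\rho_u=\sum_{k\ge1}2\bar b_k|\gamma(k)|\,\mathbf{1}\{u\in T_k\}\le M,
\]
and
\[
\sum_u\rho_u\le M\sup_{k\ge1}k^{-\alpha}\,\bar b_k\min(n,r+2k).
\]
For $k\le s$ the expression under the supremum is at most
$15\,k^{2-\alpha}s^{-2}\nu\le15\,\nu s^{-\beta}$. For $k\ge s$ it is at most
$3\,k^{1-\alpha}\nu/s\le3\,\nu s^{-\alpha}$, because $\alpha\ge1$. The bound of
the lemma is therefore at most $C\eps$.
\end{proof}

\section{Optimality of the lower bracket}

In proving Theorem \ref{thm-lower} we may assume that $\eps$ exceeds a large
constant $\eps_0=\eps_0(\alpha,M)\ge1$. Smaller values are covered by enlarging
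$C$. Put
\[
\ell=\begin{cases}1,&\alpha\ge2,\\ s,&1\le\alpha<2,\end{cases}
\qquad w=\frac{\ell^2\nu}{s^2},\qquad\text{so that}\qquad
\eps=(p/n)^{1/2}\ell^{-\alpha}w .
\]
We have $\ell^{-\alpha}w\le\nu/s\le1$, $m\le2ns/\nu$ and
$s\ell^{-2\alpha}w\le1$. These relations yield
\begin{equation}\label{sizes}
n\le p/\eps^2,\qquad \ell\le s\le m\le2p/\eps^2,\qquad sn/p\le w/\eps^2 .
\end{equation}

\subsection{A family of autoregressions}

For a pair $\theta=(A_0,A_1)$ of real $p\times p$ matrices define
\[
G_\theta(\omega)=A_0+A_0'+A_1e^{-\mathrm{i}\ell\omega}+A_1'e^{\mathrm{i}\ell\omega}.
\]
Let $a\le1/100$ be a small constant and $a_0=a$, $a_1=a\ell^{-\alpha}$. We use
the family
\[
f_\theta=(I+G_\theta)^{-1},\qquad
\theta\in\Theta=\{|A_0|\le a_0,\ |A_1|\le a_1\}.
\]
Here $|G_\theta|\le4a$. The Fourier coefficients of $G_\theta^{\,i}$ sit at lags
of modulus at most $i\ell$. Those at nonzero lags have operator norms with sum
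at most $(2a_0+2a_1)^i-(2a_0)^i\le2a_1\,i\,(4a)^{i-1}$. The Neumann series gives
\[
\sum_k|k|^{\alpha}|\gamma_\theta(k)|\le2a\sum_{i\ge1}i^{\alpha+1}(4a)^{i-1}.
\]
We can thus fix $a=a(\alpha,M)$ such that $f_\theta\in\Sigma$ for all
$\theta\in\Theta$.

Write the data of $\cE_m$ as a $p\times m$ matrix $X=(x_1,\ldots,x_m)$ with
density $\varphi_\theta$, and the data of $\tE_n$ as a $p\times n$ matrix
$Y=(y_1,\ldots,y_n)$ with density $\tilde\varphi_\theta$. For a square summable
sequence $x=(x_t)_{t\in\Z}$ in $\R^p$, and for $Y$ with indices modulo $n$, set
\[
q_\theta(x)=\sum_{t\in\Z}\bigl(x_t'A_0x_t+x_{t+\ell}'A_1x_t\bigr),\qquad
\tilde q_\theta(Y)=\sum_{t=1}^{n}\bigl(y_t'A_0y_t+y_{t+\ell}'A_1y_t\bigr).
\]
Both forms are linear in $\theta$. By (\ref{circ}),
\begin{equation}\label{perlik}
\log\tilde\varphi_\theta(Y)=\mathrm{const}-\tfrac12\|Y\|^2-\tilde q_\theta(Y)
+\tfrac12\sum_{j=0}^{n-1}\log\det\bigl(I+G_\theta(\omega_j)\bigr).
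\end{equation}
The covariance operator of the doubly infinite sequence has a bounded inverse
with quadratic form $\sum_t|x_t|^2+2q_\theta(x)$. By the Schur complement
formula, the quadratic form of $\Gamma_m(f_\theta)^{-1}$ at $X$ equals
\begin{equation}\label{schur}
\min\Bigl\{\sum_{t\in\Z}|x_t|^2+2q_\theta(x):\ x\text{ agrees with }X
\text{ on }[1,m]\Bigr\}.
\end{equation}
Let $\hat x=\hat x(\theta,X)$ be the minimizer. Its part outside $[1,m]$ solves
a linear system whose matrix is at least $I/2$. The right side has $2\ell$
nonzero blocks at most, each of the form $-A_1x_t$ or $-A_1'x_t$. Hence
\begin{equation}\label{outside}
\sum_{t\notin[1,m]}|\hat x_t|^2\le8\ell a_1^2|X|^2\le8a^2|X|^2 .
\end{equation}

Formula (\ref{schur}) also shows that the $\ell$ subsequences formed by the
residue classes modulo $\ell$ are independent, and that every finite stretch of
one of them has a block tridiagonal inverse covariance matrix. Each subsequence
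is therefore a stationary Gaussian Markov chain. For $\ell=1$ the series is a
first order vector autoregression.

\begin{lemma}\label{lem-lik}
Let $B=(B_0,B_1)$ and suppose $\theta,\theta+B\in\Theta$. Then for all $X$ and
$Y$, with $\hat x=\hat x(\theta,X)$,
\[
\log\frac{\varphi_{\theta+B}(X)}{\varphi_\theta(X)}
-\log\frac{\tilde\varphi_{\theta+B}(Y)}{\tilde\varphi_\theta(Y)}
\ \ge\ \tilde q_B(Y)-q_B(\hat x)-Cs\bigl(\|B_0\|_1+\|B_1\|_1\bigr).
\]
\end{lemma}

\begin{proof}
Using $\hat x$ as a competitor at $\theta+B$, we see that (\ref{schur})
increases by at most $2q_B(\hat x)$. Put $b=\|B_0\|_1+\|B_1\|_1$. As $\Theta$ is
convex, it remains to show that the derivative of
\begin{equation}\label{logdet}
\log\det\Gamma_m(f_\theta)-\log\det\tG_n(f_\theta)
\end{equation}
in the direction $B$ is at most $Csb$ in modulus throughout $\Theta$.

For a stationary sequence whose spectral density matrix is bounded and bounded
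away from zero, the log determinant of the one-step prediction error covariance
equals the mean of the log determinant of the spectral density (Wiener and
Masani (1957)). We apply this to the $\ell$ Markov chains, each of which meets
$[1,m]$, and obtain
\[
\log\det\Gamma_m(f_\theta)=\ell\log\det\gamma_\theta(0)
+\frac{m-\ell}{2\pi}\int_{-\pi}^{\pi}\log\det f_\theta(\omega)\,d\omega .
\]
The derivative of $f_\theta$ in the direction $B$ is $-f_\theta G_Bf_\theta$.
So that of $\log\det\gamma_\theta(0)$ is bounded by $Cb$. That of
$\log\det f_\theta(\omega)$ is $\psi(\omega)=-\tr(f_\theta G_B)(\omega)$, which
satisfies $|\psi|\le Cb$ and $|d\psi/d\omega|\le C\ell b$. With $\bar\psi$ the
mean of $\psi$, the derivative of (\ref{logdet}) is bounded by
\[
C\ell b+|r-\ell|\,|\bar\psi|+\Bigl|n\bar\psi-\sum_{j=0}^{n-1}\psi(\omega_j)\Bigr|
\le Csb . \qedhere
\]
\end{proof}

\subsection{Translations computed from the output}

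Let $\pi$ be the probability density on pairs of matrices proportional to
\[
\exp\Bigl(-18p\sum_{i=0,1}\|A_i\|^2/a_i^2\Bigr)\mathbf{1}_\Theta(\theta).
\]
A $p\times p$ matrix of independent standard normals has operator norm above
$3p^{1/2}$ with probability at most $e^{-p/2}$ (Davidson and Szarek (2001),
Theorem II.13). Hence the set $\Theta/2$ has prior probability at least
$1-2e^{-p/2}$.

Fix any Markov kernel $K$ from the sample space of $\cE_m$ to that of $\tE_n$,
and let $\delta_K$ be its largest total variation error over $\theta\in\Theta$.
We compare two probability measures, under both of which $\theta$ has density
$\pi$.
\begin{itemize}
\item Under $\mathbf{P}$, the matrix $X$ has density $\varphi_\theta$ and $Y$ is
drawn from $K(\cdot\,|X)$.
\item Under $\mathbf{Q}$, the matrix $Y$ has density $\tilde\varphi_\theta$.
\end{itemize}
For every event $\mathcal{A}$ determined by $(\theta,Y)$ we have
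\begin{equation}\label{deltaK}
\delta_K\ge\mathbf{Q}(\mathcal{A})-\mathbf{P}(\mathcal{A}).
\end{equation}
Define, with the value $-\infty$ if $\theta+B\notin\Theta$,
\[
\Lambda(B)=\log\frac{\pi(\theta+B)\,\varphi_{\theta+B}(X)}
{\pi(\theta)\,\varphi_\theta(X)},\qquad
\tilde\Lambda(B)=\log\frac{\pi(\theta+B)\,\tilde\varphi_{\theta+B}(Y)}
{\pi(\theta)\,\tilde\varphi_\theta(Y)} .
\]

\begin{lemma}\label{lem-shift}
Let $B=B(Y)$ be measurable and $\xi>0$.

\textbf{(i)} We have $\mathbf{P}(\Lambda(B)>\xi)\le e^{-\xi}$ and
$\mathbf{Q}(\tilde\Lambda(-B)>\xi)\le e^{-\xi}$.

\textbf{(ii)} If $\theta,B\in\Theta/2$, $\Lambda(B)\le\xi$ and
$\tilde\Lambda(-B)\le\xi$, then
\begin{equation}\label{key}
\tilde q_B(Y)-q_B(\hat x)\le2\xi
+Cp\bigl(\|B_0\|^2+\ell^{2\alpha}\|B_1\|^2\bigr)
+Cs\bigl(\|B_0\|_1+\|B_1\|_1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
(i) The kernel does not depend on $\theta$, so
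\[
\E_{\mathbf{P}}\,e^{\Lambda(B)}\le
\iiint\pi(\theta+B(Y))\,\varphi_{\theta+B(Y)}(X)\,d\theta\,K(dY|X)\,dX .
\]
By translation invariance the inner integral is the marginal density of $X$.
Hence the right side equals $1$. In the same way
$\E_{\mathbf{Q}}\,e^{\tilde\Lambda(-B)}\le1$. Markov's inequality gives both
claims.

(ii) The sum $\tilde\Lambda(B)+\tilde\Lambda(-B)$ is a second difference of
$\log\pi+\log\tilde\varphi$ along a segment in $\Theta$. By (\ref{perlik}), the
second derivative in the direction $B$ is
\[
-36p\sum_{i=0,1}\|B_i\|^2/a_i^2
-\frac12\sum_{j=0}^{n-1}\tr\bigl[(f_\theta G_B)^2(\omega_j)\bigr]
\ \ge\ -Cp\bigl(\|B_0\|^2+\ell^{2\alpha}\|B_1\|^2\bigr),
\]
where we used $n\le p$. Consequently
\[
\Lambda(B)-\tilde\Lambda(B)\le2\xi+Cp\bigl(\|B_0\|^2+\ell^{2\alpha}\|B_1\|^2\bigr).
\]
The prior cancels on the left side, and Lemma \ref{lem-lik} gives (\ref{key}).
\end{proof}

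\subsection{A dimension count}

\begin{lemma}\label{lem-count}
Let $(v_t)_{t\in\Z}$ be a square summable sequence in $\R^n$ such that
\[
\sum_{t\in\Z}v_tv_t'\ge\tfrac14I,\qquad
\sum_{t\notin[1,m]}|v_t|^2\le\tfrac1{64}.
\]
Then for every orthogonal $n\times n$ matrix $S$,
\[
\sum_{t\in\Z}|v_{t+\ell}-Sv_t|^2\ge w/64 .
\]
\end{lemma}

\begin{proof}
The vectors $v_t$ with $2s<t\le m$ number $\max(0,n-s-1)$. Their orthogonal
complement in $\R^n$ therefore has dimension at least $\nu$. Summing the
inequality $\sum_t(u'v_t)^2\ge1/4$ over an orthonormal basis of this complement
gives
\[
\Bigl(\sum_{t=1}^{2s}|v_t|^2\Bigr)^{1/2}\ge\frac{\nu^{1/2}}2-\frac18,
\qquad\text{while}\qquad
\Bigl(\sum_{t=1-2s}^{0}|v_t|^2\Bigr)^{1/2}\le\frac18 .
\]
Since $\ell$ divides $2s$, two applications of the triangle inequality yield
\[
\frac{\nu^{1/2}}4\le\Bigl(\sum_t\bigl(|v_{t+2s}|-|v_t|\bigr)^2\Bigr)^{1/2}
\le\frac{2s}{\ell}\Bigl(\sum_t\bigl(|v_{t+\ell}|-|v_t|\bigr)^2\Bigr)^{1/2}.
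\]
Finally $\bigl||v_{t+\ell}|-|v_t|\bigr|\le|v_{t+\ell}-Sv_t|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}

Call $X$ or $Y$ \emph{regular} if all its singular values lie in
$[p^{1/2}/2,\,2p^{1/2}]$. By (\ref{sizes}) and Lemma \ref{lem-sing} in the
Appendix, $X$ under $\mathbf{P}$ and $Y$ under $\mathbf{Q}$ are each regular with
probability at least $1-2e^{-cp}$. For regular $Y$ put $Y^{+}=(Y'Y)^{-1}Y'$.
Then $|Y^{+}|\le2p^{-1/2}$, and $Y^{+}y_t=e_t$ is the $t$-th unit vector of
$\R^n$. Let $S$ be the permutation matrix with $Se_t=e_{t+\ell}$, indices modulo
$n$. We shall apply Lemma \ref{lem-count} to
\[
v_t=Y^{+}\hat x_t,\qquad t\in\Z .
\]
The length $|v_t|$ measures how much of the $t$-th input is present in the
output. It plays the part of a taper.

Let $0<\tau\le a/16$ be a constant to be chosen, and let $\mathcal{N}$ be a
$1/20$-net of the unit sphere of $\R^n$ with at most $41^n$ points. For regular
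$Y$ we use the following translations and levels.
\begin{itemize}
\item[(a)] For each $u\in\mathcal{N}$:
\[
B_0=\tau p\,(Y^{+})'uu'Y^{+},\qquad B_1=0,\qquad \xi=\tau^2p .
\]
\item[(b)] With $\lambda=\tau\eps^2/w=\tau\eps\,\ell^{-\alpha}(p/n)^{1/2}$:
\[
B_0=-2\lambda\,(Y^{+})'Y^{+},\qquad B_1=2\lambda\,(Y^{+})'SY^{+},\qquad
\xi=\tau^2\eps^2 .
\]
\end{itemize}
For other $Y$ all translations are set to zero. In (a), $B_0$ has rank one and
$|B_0|\le4\tau$. In (b), both matrices have rank at most $n$, and
$|B_i|\le8\lambda/p\le8\tau\ell^{-\alpha}$ by (\ref{sizes}). So all the
translations lie in $\Theta/2$.

Let $\mathcal{A}$ be the event that $\theta\in\Theta/2$, that $Y$ is regular,
and that $\tilde\Lambda(-B)\le\xi$ for every pair $(B,\xi)$ in (a) and (b). It
is determined by $(\theta,Y)$. Let $\mathcal{B}$ be the event that $X$ is
regular and that $\Lambda(B)\le\xi$ for every such pair. By Lemma
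\ref{lem-shift}(i) and (\ref{sizes}),
\begin{equation}\label{probs}
\mathbf{Q}(\mathcal{A}^c)+\mathbf{P}(\mathcal{B}^c)
\le Ce^{-cp}+2\cdot41^ne^{-\tau^2p}+2e^{-\tau^2\eps^2}\le Ce^{-c\eps^2},
\end{equation}
once $\tau$ is fixed and $\eps_0$ is large. We claim that $\tau$ and $\eps_0$
can be chosen so that $\mathcal{A}$ and $\mathcal{B}$ are disjoint. The constants
$C$ in the rest of the argument do not depend on $\tau$.

Suppose that both events occur, and let $V$ be the matrix with columns $v_t$,
$t\in\Z$. By (\ref{outside}) and regularity,
\begin{equation}\label{vout}
\sum_{t\notin[1,m]}|v_t|^2\le128a^2\le\tfrac1{64},\qquad |V|\le5 .
\end{equation}

For a translation of type (a) we have $\tilde q_B(Y)=\tau p$ and
$q_B(\hat x)=\tau p\,|V'u|^2$. Dividing (\ref{key}) by $\tau p$ gives
\[
1-|V'u|^2\le C(\tau+s/p)\le C(\tau+\eps^{-2}),\qquad u\in\mathcal{N}.
\]
If $\tau$ is small and $\eps_0$ is large, the right side is at most $1/4$. Every
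unit vector $u$ then satisfies $|V'u|\ge\sqrt3/2-5/20\ge1/2$. Together with
(\ref{vout}) this verifies the assumptions of Lemma \ref{lem-count}, so
\begin{equation}\label{Wlower}
W:=\sum_t|v_{t+\ell}-Sv_t|^2\ge w/64 .
\end{equation}

For the translation (b) we have
\[
q_B(\hat x)=-2\lambda\sum_t\bigl(|v_t|^2-v_{t+\ell}'Sv_t\bigr)=-\lambda W,
\qquad \tilde q_B(Y)=0,
\]
the latter because $e_{t+\ell}=Se_t$. Also $\|B_i\|^2\le64n\lambda^2/p^2$ and
$\|B_i\|_1\le8n\lambda/p$. So (\ref{key}) becomes
\[
\lambda W\le C\tau^2\eps^2+C\lambda\,sn/p .
\]
By the definition of $\lambda$ and (\ref{sizes}), this means
$W\le C(\tau+\eps^{-2})\,w$. For small $\tau$ and large $\eps_0$ it contradicts
(\ref{Wlower}), and the claim is proved.

Therefore $\mathbf{P}(\mathcal{A})\le\mathbf{P}(\mathcal{B}^c)$. Now
(\ref{deltaK}) and (\ref{probs}) give $\delta_K\ge1-Ce^{-c\eps^2}$ for every
kernel $K$. When $\alpha\ge2$ we have $\ell=1$, and only first order
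autoregressions were used. \qed

\subsection{Proof of Corollary \ref{cor}}

Put $s_1=(p/n)^{1/(2\beta-2)}$, $s_2=(np)^{1/(2\beta)}$ and $s_0=\min(s_1,s_2)$.
Then
\[
\eps=\min\bigl\{(s_1/s)^{\beta-1},\ (s_2/s)^{\beta}\bigr\}.
\]
For $L\ge1$ we have $\eps\le L^{1-\beta}$ if $s\ge Ls_0$, and
$\eps\ge L^{\beta-1}$ if $s\le s_0/L$. Since $\beta>1$, part (i) follows from
Theorems \ref{thm-upper} and \ref{thm-lower} with $L=L(\alpha,M,\eta)$ large.

For the first statement of (ii) apply the theorems with $n-r$ in place of $n$.
If $r=o(n)$, then
\[
\eps\sim(p/n^{2\beta-1})^{1/2}(n/s)^{\beta-1}.
\]
If $p=o(n^{2\beta-1})$, this tends to zero when $s/n\to0$ slowly enough.
Otherwise it tends to infinity along a subsequence for every choice of $r=o(n)$.
For the second statement use Proposition \ref{prop-reverse}. When $r=o(n)$, its
upper bound is $C(p/s^{2\alpha-1})^{1/2}$ and its lower bound has the order
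$\min\{1,(p/n^{2\alpha-1})^{1/2}\}$. The same reasoning applies. If
$p=o(n^{2\beta-1})$, one sequence with $s/n\to0$ slowly enough serves for both
directions, which gives the last statement. \qed

\section{Appendix: auxiliary statements}\label{sec-app}

\subsection{Proof of Lemma \ref{lem-phase}}

Write $\tG=\tG_n(f)$, $D=A-\tG$, $\sigma=\sum_u\rho_u$ and
$\eta=(p/n)^{1/2}\sigma$. We may assume that $\eta$ is below a small constant.
The hypothesis means that $D=R^{1/2}JR^{1/2}$ for a symmetric $J$ with
$|J|\le1$. In particular
\begin{equation}\label{Dnorm}
\|D\|^2=\tr(JRJR)\le\|R\|^2\le Mp\sigma .
\end{equation}
Let $P=N(0,A)$, $Q=N(0,\tG)$ and $L=dP/dQ$. Define the random matrix
\[
Z=R^{1/2}U\tG^{-1}R^{1/2}.
\]

\emph{Step 1: a Gaussian integral.} We show that for fixed $U$ with $|Z|\le1/2$,
\begin{equation}\label{gauss}
\E_Q\,L(x)L(Ux)\le\exp\|Z\|^2 .
\end{equation}
Set $F_1=\tG^{-1/2}D\tG^{-1/2}$ and $F_2=U'F_1U$. Since $U$ commutes with $\tG$,
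the left side equals $\det(I-F_1F_2)^{-1/2}$, provided that the symmetric matrix
\[
H=(I+F_1)^{-1}+(I+F_2)^{-1}-I=(I+F_1)^{-1}(I-F_1F_2)(I+F_2)^{-1}
\]
is positive definite. The nonzero eigenvalues $\mu_i$ of $F_1F_2$ are those of
$JZ'JZ$. Hence $|\mu_i|\le1/4$ and $\sum_i|\mu_i|\le\|JZ'JZ\|_1\le\|Z\|^2$.
If $F_1,F_2$ are both multiplied by a factor increasing from $0$ to $1$, then
$H$ starts at $I$ and stays nonsingular. So $H$ is positive definite, and
$\det(I-F_1F_2)\ge\prod_i(1-|\mu_i|)\ge\exp(-2\|Z\|^2)$. This proves
(\ref{gauss}).

\emph{Step 2: an exponential moment.} A real linear functional $\chi(U)$ is a sum
of independent terms $\pm b$ or $b\cos\phi$ with a uniform sign or angle. A
comparison of power series gives $\cosh b\le e^{b^2/2}$ and
$\E e^{b\cos\phi}\le e^{b^2/4}$. Therefore
\begin{equation}\label{subg}
\E\,e^{\chi(U)}\le\exp\bigl(\tfrac12\E\,\chi(U)^2\bigr).
\end{equation}
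Since the $z_j$ are orthonormal and every entry of $\mathbf{u}_j$ has modulus
$n^{-1/2}$,
\[
\E\|Z\|^2=\sum_{j=0}^{n-1}(\sigma/n)^2\,\|f(\omega_j)^{-1}\|^2\le M^2\eta^2
\le\tfrac14 .
\]
Let $\kappa_i$ be the eigenvalues of the covariance matrix of the entries of
$Z$, so that $\sum_i\kappa_i=\E\|Z\|^2$. Let $N$ be a matrix of independent
standard normals, independent of $U$. Applying (\ref{subg}) for fixed $N$, we get
\begin{equation}\label{expmom}
\E\exp\|Z\|^2=\E\exp\bigl(\sqrt2\,\tr N'Z\bigr)
\le\prod_i(1-2\kappa_i)^{-1/2}\le1+C\eta^2 .
\end{equation}

\emph{Step 3: the exceptional phases.} Let $T=\{u:\rho_u>\rho\}$ with
$\rho=1/(64M^3)$, and let $\Pi$ be the projection on the coordinates with time
index in $T$. Then
\[
|Z|\le M\,|\Pi U\tG^{-1}\Pi|+2M^{3/2}\rho^{1/2}
=M\,|\Pi U\tG^{-1}\Pi|+\tfrac14 .
\]
If $T$ is empty, then $|Z|\le1/2$ always. Otherwise let $t$ be the number of its
elements, so that $1\le t\le\sigma/\rho$. A unit vector $x$ in the range of $\Pi$
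has Fourier coefficients of squared length at most $t/n$. For two such vectors
$x,y$ it follows that $\E(x'U\tG^{-1}y)^2\le M^2t/n$. The norm
$|\Pi U\tG^{-1}\Pi|$ is at most twice the maximum of $|x'U\tG^{-1}y|$ over a
$1/4$-net. By (\ref{subg}) and a union bound,
\[
\Pr(|Z|>\tfrac12)\le2\cdot81^{tp}e^{-cn/t}\le2\exp(Cp\sigma-cn/\sigma).
\]
Now $p\sigma=\eta^2n/\sigma$ and $p\sigma\ge\rho$. For small $\eta$ we conclude
that, with a constant $c_1>0$,
\begin{equation}\label{bad}
\Pr(|Z|>\tfrac12)\le2e^{-2b},\qquad b:=c_1n/\sigma\ge c/\eta^2 .
\end{equation}

\emph{Step 4: truncation.} If $T$ is empty put $L_0=L$. Otherwise put
$L_0=L\,\mathbf{1}\{\log L\le b\}$. Under $P$, $\log L$ has the law of
$\frac12\sum_i(\lambda_i\xi_i^2-\log(1+\lambda_i))$, where the $\xi_i$ are
independent standard normals and the $\lambda_i$ are the eigenvalues of $F_1$.
As $1+\lambda_i\in[M^{-2},M^2]$, its mean and variance are at most
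$C\|D\|^2$. When $T$ is not empty, this is at most $C\eta^2b$ by (\ref{Dnorm}),
and Chebyshev's inequality applies. In both cases we obtain
\[
\E_Q(L-L_0)\le C\eta^2 .
\]
The density of $\mathcal{L}(Ux)$ with respect to $Q$ is $\bar L(x)=\E_UL(Ux)$.
Define $\bar L_0$ from $L_0$ in the same way. By invariance of $Q$ and of the
Haar measure,
\[
\E_Q\bar L_0^2=\E_U\E_Q\,L_0(x)L_0(Ux).
\]
The inner expectation is bounded by (\ref{gauss}) if $|Z|\le1/2$, and by $e^b$
otherwise. So (\ref{expmom}) and (\ref{bad}) give $\E_Q\bar L_0^2\le1+C\eta^2$.
Also $\E_Q\bar L_0\ge1-C\eta^2$. Hence
\[
\E_Q|\bar L-1|\le\E_Q(L-L_0)+\bigl(\E_Q(\bar L_0-1)^2\bigr)^{1/2}\le C\eta ,
\]
which proves the lemma. \qed

\subsection{Singular values of a tall Gaussian matrix}

\begin{lemma}\label{lem-sing}
There are absolute constants $C_0,c_0>0$ with the following property. Let $X$ be
a centered Gaussian $p\times m$ matrix with $p\ge C_0m$, whose entries have a
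joint covariance matrix with eigenvalues in $[2/3,2]$. Then all singular values
of $X$ lie in $[p^{1/2}/2,\,2p^{1/2}]$ with probability at least $1-2e^{-c_0p}$.
\end{lemma}

\begin{proof}
For a unit vector $u$, the variable $|Xu|^2$ lies stochastically between
$\frac23\chi_p^2$ and $2\chi_p^2$. Hence
$\frac34p^{1/2}\le|Xu|\le\frac32p^{1/2}$ except with probability $2e^{-2c_0p}$,
for some $c_0>0$. If $C_0$ is large, these bounds hold simultaneously on a
$1/10$-net of at most $21^m$ points, with probability at least $1-2e^{-c_0p}$. On
this event $|X|\le\frac53p^{1/2}$, and every unit vector satisfies
$|Xu|\ge(\frac34-\frac16)p^{1/2}$.
\end{proof}

\end{document}
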